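# The complexity of discretized Poisson control problems with integer-valued controls

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the tracking problem for the Poisson equation on the unit square with integer-valued controls, discretized by standard finite elements on a uniform mesh with $N$ triangles. The cost parameter is fixed, and the desired state ranges over a fixed, sufficiently large ball of $L^2$. For every $\epsilon>0$, we prove that it is NP-hard to compute the optimal value up to the error $N^{-2-\epsilon}$. It is also NP-complete to decide whether the proximal gradient map with a given step-size $\gamma\le N^{1+\epsilon}$ has a fixed point. Both exponents are sharp unless P = NP: in polynomial time one can compute a control that is optimal up to $O(N^{-2}\log^2N)$ and is a fixed point for all $\gamma\le cN$. The first hardness result extends to $L^p$-costs with rational $p\in[0,1)$.

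## 1 Introduction

Divide $\Omega=(0,1)^2$ into squares of side $h$, and cut them along parallel diagonals. This gives $N=2h^{-2}$ triangles, which we call cells. We consider the problem: Minimize

$$\phi(x):=\frac12\|S_hx-y_d\|^2+\int_\Omega g(x(\omega))\,d\omega \tag{1}$$

over all cellwise constant functions $x=(x_T)$. Here, $\|\cdot\|$ is the norm of $L^2(\Omega)$. The state $S_hx$ is the Galerkin solution of $-\Delta y=x$ in the space $V_h\subset H^1_0(\Omega)$ of continuous piecewise linear functions. Our main interest is the cost

$$g(v):=\frac\alpha2v^2+I_{\mathbb Z}(v),\qquad\alpha>0, \tag{2}$$

where $I_{\mathbb Z}$ is the indicator function of the integers.

Kanzow and Wachsmuth [8] apply non-monotone proximal gradient methods to this problem with $\alpha=10^{-3}$ and two million cells. They show that every feasible control is M-stationary. A more informative notion is $\gamma$-stationarity, which describes the fixed points of the proximal gradient step with step-size $\gamma$. Let $q_T(x)$ be the mean value of $S_h(y_d-S_hx)$ on the cell $T$. Then an integer-valued control is $\gamma$-stationary if and only if

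$$|q_T(x)-\alpha x_T|\le\tfrac12(\alpha+\gamma^{-1})\quad\text{for all cells }T. \tag{3}$$

This condition becomes stronger as $\gamma$ grows, and it turns into the Pontryagin maximum principle for $\gamma\to\infty$.

In computations the problem looks easy. All spectral variants tested in [8] find the same best value after few iterations. The method of [17] reduces the residual of the maximum principle for a similar problem to about $4\cdot10^{-13}$ in ten steps. We therefore ask whether (1) is hard at all, and up to which $\gamma$ an efficient method can solve (3).

We answer both questions up to factors $N^\epsilon$, for fixed rational $\alpha$ and for $y_d$ in a fixed, sufficiently large ball of $L^2(\Omega)$. Approximating the optimal value within $N^{-2-\epsilon}$ is NP-hard (Theorem 1). Deciding the solvability of (3) for a given $\gamma\le N^{1+\epsilon}$ is NP-complete (Theorem 2). On the other hand, the accuracy $O(N^{-2}\log^2N)$ and $cN$-stationarity can be reached in polynomial time (Theorem 4). Theorem 1 also holds for the other two costs of [8], see Theorem 3.

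Problem (1), (2) is a closest vector problem. Such problems are NP-hard even for a fixed sequence of lattices [12], but those lattices are designed for the purpose. Likewise, the hardness results for $\ell^p$-regularized least squares in [4] use a free choice of the matrix. In integer optimal control, reductions are known for trust-region subproblems with total variation regularization [11, 15] and for linear constraints on switching points [3]. There, the combinatorial structure enters through side constraints, the grid, or the set of control values. None of this freedom is available in (1). The Hessian of the quadratic part is determined by $h$ and $\alpha$, and its condition number is less than $3.6$ for $\alpha=10^{-3}$. We are not aware of an earlier hardness result for this problem.

In our proofs, the desired state freezes the control outside a few cells, which then act as point sources of strength $\pm1$. Their interaction is the Green's function of $\Delta^2$, which does not decay, so every source is strongly coupled to every other one. The main step is to group the sources into small regular polygons. Such a ring has exactly two states of least energy, and rings in these states interact essentially only with their neighbors, see Section 2. In Section 3 we join the rings to chains. This last step follows known ideas for planar spin systems [1], in particular for systems with algebraically decaying interactions [14].

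## 2 Rings of point sources for the Poisson equation

We identify $\mathbb R^2$ with $\mathbb C$ and denote the center of $\Omega$ by $\omega_*$. Let $S$ be the solution operator of the Poisson equation with zero boundary values. Let $\Gamma_\omega\in L^2(\Omega)$ be the Green's function with pole $\omega$, so that $\langle\Gamma_\omega,v\rangle=(Sv)(\omega)$. We write

$$G(\omega,\omega'):=\langle\Gamma_\omega,\Gamma_{\omega'}\rangle=F(\omega-\omega')+G_0(\omega,\omega'),\qquad F(\omega):=\frac1{8\pi}|\omega|^2\log|\omega|.$$

Both $G$ and $F$ are fundamental solutions of $\Delta^2$. Hence the continuous function $G_0$ solves the elliptic equation $(\Delta_\omega^2+\Delta_{\omega'}^2)G_0=0$ and is smooth in $\Omega\times\Omega$.

Given points $\omega_1,\dots,\omega_n\in\Omega$ and signs $\sigma\in\{\pm1\}^n$, we define the fields and the energy by

$$u_i(\sigma):=\sum_{j}G(\omega_i,\omega_j)\sigma_j,\qquad E(\sigma):=\sum_i\sigma_iu_i(\sigma)=\Big\|\sum_i\sigma_i\Gamma_{\omega_i}\Big\|^2. \tag{4}$$

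Throughout, we set $k:=20$. This number is divisible by four and satisfies

$$\eta:=\sum_{z\in\mathbb Z^2,\ |z|>1}|z|^{2-k}\le4\cdot2^{-9}+\sum_{r\ge2}8r^{-17}<\frac1{100}. \tag{5}$$

**Definition 1** Let $L\in\mathbb N$ and $Z\subset\{z\in\mathbb Z^2:|z|\le L\}$. Set $\ell:=1/(16L)$, $\lambda:=L^{-6}$, and $a:=\lambda\ell$. The ring system of $Z$ consists of the $n=2k|Z|$ points

$$\omega_{z,j}:=\omega_*+\ell z+ae^{\mathrm i\pi j/k},\qquad z\in Z,\quad j=0,\dots,2k-1.$$

A sign vector $\sigma$ is called alternating if $\sigma_{z,j}=(-1)^js_z$ for some $s\in\{\pm1\}^Z$.

For $L\geq2$, these points have mutual distance at least $a/10$ and lie within distance $1/8$ of $\omega_*$. Moreover, $n=O(L^2)$. In Sections 2 and 3, the Landau symbols refer to $L\to\infty$ and are uniform in $Z$ and $\sigma$. Let us define

$$t_0:=\sum_{j=0}^{2k-1}(-1)^jF(1-e^{\mathrm i\pi j/k}).$$

The first lemma shows that a single non-alternating ring has a cost that the other rings cannot compensate.

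**Lemma 1** *It holds $t_0>0$. There is $c_1>0$ such that, for all large $L$, every $\sigma$ that is not alternating satisfies*

$$E(\sigma)\ge(nt_0+c_1)a^2.$$

**Proof** Set $y:=\sum\sigma_{z,j}\Gamma_{\omega_{z,j}}$. The open discs $B_z$ with center $\omega_*+\ell z$ and radius $\ell/2$ are disjoint. We bound the integral of $y^2$ over each of them from below.

Fix $z$, and put $\tau_j:=\sigma_{z,j}$ and $\hat\tau_r:=\sum_j\tau_je^{-\mathrm i\pi jr/k}$. In $B_z$ we use the coordinates $\omega=\omega_*+\ell z+a\rho e^{\mathrm i\theta}$ with $\rho<R:=1/(2\lambda)$. Up to a harmonic function, $y$ equals

$$-\frac1{2\pi}\sum_j\tau_j\log|\rho e^{\mathrm i\theta}-e^{\mathrm i\pi j/k}|=\frac1{2\pi}\sum_{r\in\mathbb Z}\hat\tau_rf_{|r|}(\rho)e^{\mathrm ir\theta},$$

where $f_0(\rho):=-\max(\log\rho,0)$ and $f_r(\rho):=\min(\rho,\rho^{-1})^r/(2r)$ for $r\ge1$. The $r$-th angular Fourier coefficient of a harmonic function is a multiple of $\rho^{|r|}$. Thus Parseval's identity gives

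$$a^{-2}\int_{B_z}y^2\,d\omega\ge e(\tau,R):=\sum_{r\in\mathbb Z}|\hat\tau_r|^2\beta_{|r|}(R), \tag{6}$$

where

$$\beta_r(R):=\frac1{2\pi}\min_{c\in\mathbb R}\int_0^R(f_r(\rho)-c\rho^r)^2\rho\,d\rho.$$

The numbers $\beta_r(R)$ are non-decreasing in $R$. Restricting the integral to $(R/2,R)$ shows that $\beta_0(R)$ is at least of order $R^2$. For $r\ge1$ we have $0\le f_r\rho^r\le1/(2r)$. Hence the minimization over $c$ lowers the value at $c=0$ by

$$\Big(\int_0^Rf_r\rho^{r+1}d\rho\Big)^2\Big/\int_0^R\rho^{2r+1}d\rho\le\tfrac14R^{2-2r}.$$

Integrating $f_r^2\rho$, we obtain $\beta_0(\infty)=\beta_1(\infty)=+\infty$ and

$$\beta_r(\infty)=\frac1{8\pi r(r^2-1)},\qquad0\le\beta_r(\infty)-\beta_r(R)\le R^{2-2r}\qquad(r\ge2). \tag{7}$$

The sequence $(\hat\tau_r)$ has period $2k$, and $\sum_{r=0}^{2k-1}|\hat\tau_r|^2=4k^2$ for every $\tau$. The pattern $\tau$ alternates if and only if $\hat\tau_k$ is the only non-zero coefficient in a period. In $e(\tau,\infty)$, the total weight of $|\hat\tau_r|^2$ is infinite for $r\in\{0,1,2k-1\}$. For $2\le r\le2k-2$, it equals

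$$\sum_{l\ge0}\big(\beta_{r+2kl}(\infty)+\beta_{2k-r+2kl}(\infty)\big).$$

Since $r\mapsto1/(r(r^2-1))$ is strictly convex on $(1,\infty)$, this weight has a strict minimum at $r=k$. So the two alternating patterns are the only minimizers of $e(\cdot,\infty)$. Denote the minimal value by $e_0>0$.

There are finitely many patterns. By monotone convergence, there is $c_1>0$ such that $e(\tau,R)\ge e_0+2c_1$ for all non-alternating $\tau$ and all large $R$. For alternating $\tau$, (7) gives $e(\tau,R)\ge e_0-O(\lambda^{2k-2})$. Summing (6) over $z$ yields $E(\sigma)\ge(|Z|e_0+c_1)a^2$ for large $L$.

It remains to show $e_0=2kt_0$. We multiply the series $\log|1-e^{\mathrm i\theta}|=-\sum_{r\ne0}e^{\mathrm ir\theta}/(2|r|)$ by $(2-2\cos\theta)/(8\pi)$. This shows that the Fourier coefficients of $F(1-e^{\mathrm i\theta})$ are $\beta_{|r|}(\infty)$ for $|r|\ge2$. Consequently,

$$2kt_0=4k^2\sum_{r\equiv k\ (\mathrm{mod}\ 2k)}\beta_{|r|}(\infty)=e_0.$$

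□

Next, we compute the interaction of alternating rings. Define

$$K_r(z):=\operatorname{Re}\frac{\bar z}{z^{r-1}}=|z|^{2-r}\cos(r\arg z),\qquad\mu_1:=\frac{\ell^2\lambda^k}{4\pi(k-1)},\qquad\mu_2:=\binom{2k-2}{k-1}\frac{\ell^2\lambda^{2k}}{2\pi}.$$

The numbers $a^2$, $\mu_1$, $\mu_2$ are constant multiples of $L^{-14}$, $L^{-122}$, $L^{-242}$, respectively.

**Lemma 2** *Let $\sigma_{z,j}=(-1)^js_z$ be alternating. Then*

$$u_{z,j}(\sigma)=t_0a^2\sigma_{z,j}+\mu_1\Big(\sum_{z'\in Z\setminus\{z\}}K_k(z-z')s_{z'}+o(1)\Big), \tag{8}$$

$$E(\sigma)=nt_0a^2+2\mu_2\Big(\sum_{\{z,z'\}}K_{2k}(z-z')s_zs_{z'}+o(1)\Big), \tag{9}$$

*where the last sum runs over unordered pairs of distinct points of $Z$.*

**Proof** Let $\partial,\bar\partial$ be the Wirtinger derivatives. The sum $\sum_j(-1)^je^{\mathrm i\pi jr/k}$ equals $2k$ if $r\equiv k\pmod{2k}$, and it vanishes otherwise. By Taylor expansion, a smooth function $\psi$ satisfies

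$$\sum_j(-1)^j\psi(ae^{\mathrm i\pi j/k})=\frac{2a^k}{(k-1)!}(\partial^k+\bar\partial^k)\psi(0)+O\Big(a^{k+1}\max_{|\omega|\le a}|\nabla^{k+1}\psi(\omega)|\Big). \tag{10}$$

In particular, the left-hand side vanishes for polynomials of degree less than $k$.

The difference $F(a\omega)-a^2F(\omega)$ is a quadratic polynomial. Together with rotational symmetry, this shows that the kernel $F$ within the ring $z$ contributes exactly $t_0a^2\sigma_{z,j}$ to $u_{z,j}$. The corresponding contribution of all rings to $E$ is $nt_0a^2$.

Away from the origin we have $\partial^2F=\bar\omega/(16\pi\omega)$. Hence

$$(\partial^k+\bar\partial^k)F=\frac{(k-2)!}{8\pi}K_k,\qquad(\partial^k+\bar\partial^k)^2F=\frac{(2k-2)!}{8\pi}K_{2k}.$$

In addition, $|\nabla^rF(\omega)|\le C_r|\omega|^{2-r}$ for $r\ge3$. By (10), a ring $z'\ne z$ therefore contributes $\mu_1(K_k(z-z')s_{z'}+O(\lambda))$ to $u_{z,j}$ through $F$.

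The alternating double sum over two rings vanishes for polynomials of degree less than $2k$. We expand $F$ to order $2k$ and apply (10) in both variables. This shows that an ordered pair $z\ne z'$ contributes $\mu_2(K_{2k}(z-z')s_zs_{z'}+O(\lambda))$ to $E$.

Finally, the smooth kernel $G_0$ contributes $O(a^k)=O(\mu_1\ell^{k-2})$ per ring to $u_{z,j}$. It contributes $O(a^{2k})=O(\mu_2\ell^{2k-2})$ per pair of rings, equal or not, to $E$. There are $O(L^2)$ rings and $\lambda=L^{-6}$, so the claim follows. □

## 3 Application to discretized control problems

**Assumption 1** The rational number $\alpha>0$ and the bound $M>0$ are fixed. An instance of (1) consists of $h$ and the list of the rational nodal values of a continuous piecewise linear function $y_d$ with $\|y_d\|\le M$.

In particular, the length of an instance is at least proportional to $N$. We will use the standard estimates [5, Section 3.2]

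$$\|Sv\|_{H^2(\Omega)}\le C\|v\|,\qquad\|(S-S_h)v\|+h\|(S-S_h)v\|_{L^\infty(\Omega)}\le Ch^2\|v\|. \tag{11}$$

Set $\Gamma_T:=NS_h\chi_T$, so that $\langle\Gamma_T,v\rangle$ is the mean value of $S_hv$ on $T$. By (11) and the embedding $H^2(\Omega)\subset C^{0,1/2}(\bar\Omega)$, we have $\|\Gamma_T\|\le\kappa$ with a rational absolute constant $\kappa$. For the same reason, $\|\Gamma_T-\Gamma_\omega\|\le Ch^{1/2}$ if $\operatorname{dist}(\omega,T)\le h$.

Given points $\omega_1,\dots,\omega_n$, we select cells $T_i$ with $\operatorname{dist}(\omega_i,T_i)\le h$. We define $u_i^h$ and $E^h$ as in (4), with $\Gamma_{T_i}$ in place of $\Gamma_{\omega_i}$. Then

$$|u_i^h(\sigma)-u_i(\sigma)|+|E^h(\sigma)-E(\sigma)|\le Cn^2h^{1/2}. \tag{12}$$

Let $x^\sigma$ be the control that equals $(1+\sigma_i)/2$ on $T_i$ and vanishes on all other cells. The next lemma provides a desired state for which only these controls matter.

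**Lemma 3** *Let $g$ be given by (2) with rational $\alpha$. There are an absolute constant $C_0$ and a constant $c_0=c_0(\alpha)>0$ with the following property. Suppose that $|\omega_i-\omega_*|\le1/8$ and that the points have mutual distance at least $\delta\in(0,1/4]\cap\mathbb Q$. Let $h\le c_0\delta$, and let $b\in\mathbb Q^n$ satisfy $|b|_1\le c_0$. Then one can compute in polynomial time a desired state $y_d\in V_h$ with $\|y_d\|\le C_0\alpha$ such that:*

1. *With a constant $\phi_0$, it holds $8N^2(\phi(x^\sigma)-\phi_0)=E^h(\sigma)+2b\cdot\sigma$ for all $\sigma$. All other controls satisfy $8N^2(\phi(x)-\phi_0)\ge\alpha/2$.*
2. *If $0<t\le c_0/n$ and $\gamma=N/t$, then the $\gamma$-stationary points are exactly the controls $x^\sigma$ with*

$$\sigma_i(u_i^h(\sigma)+b_i)\le t\quad\text{for all }i. \tag{13}$$

**Proof** We first construct a function $\bar q\in V_h$ with peaks of height close to $\alpha/2$ at the selected cells. Throughout, $c_0$ is taken sufficiently small.

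Let $m_T$ be the centroid of $T$, and let $\rho:=\delta/4$. Define $\theta(r):=r$ on $[0,\frac12]$, $\theta(r):=\frac34-(1-r)^2$ on $[\frac12,1]$, and $\theta(r):=\frac34$ for $r\ge1$. Set

$$w(\omega):=\rho^2\,\theta\big(\rho^{-2}\min_i|\omega-m_{T_i}|^2\big).$$

The discs of radius $\rho$ around the points $m_{T_i}$ are disjoint. Hence $w$ is bounded in $C^{1,1}$ by an absolute constant.

If all vertices of a cell $T$ are within distance $\rho/\sqrt2$ of $m_{T_i}$, then the average of $w$ over these vertices is $\frac49h^2+|m_T-m_{T_i}|^2$. If this holds for no $i$, then the average is at least $\rho^2/6\ge h^2$. Distinct centroids have squared distance at least $\frac29h^2=\frac4{9N}$. So the average equals $\frac49h^2$ on the selected cells, and it is at least $\frac49h^2+\frac4{9N}$ on all others.

Fix a piecewise polynomial $\zeta\in C^{1,1}(\bar\Omega;[0,1])$ with rational coefficients that vanishes on $\partial\Omega$ and equals $1$ for $|\omega-\omega_*|\le1/4$. Take the nodal interpolant of $\frac\alpha2\zeta\,(1+\frac49h^2-w)$, and subtract $b_i/(2N)$ at the three vertices of each $T_i$. The cell means of the resulting function $\bar q\in V_h$ satisfy

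$$\bar q_{T_i}=\frac\alpha2-\frac{b_i}{2N},\qquad|\bar q_T|\le\frac\alpha2-\frac\alpha{9N}\quad\text{for all other }T. \tag{14}$$

Let $y_0\in V_h$ solve $S_hy_0=\bar q$. The stiffness matrix is the five-point stencil, and applied to $\bar q$ it yields entries bounded by $C\alpha h^2$. Thus $\|y_0\|\le C\alpha$. We set

$$\bar x:=\frac12\sum_i\chi_{T_i},\qquad y_d:=S_h\bar x+y_0.$$

Since $n\le C\delta^{-2}$, we have $\|S_h\bar x\|\le\kappa n/(2N)\le\alpha$. The nodal values of $y_d$ are obtained from two rational linear systems.

Expanding the square in (1) gives, with a constant $\phi_0$,

$$\phi(x)=\phi_0+\frac12\|S_h(x-\bar x)\|^2+\frac1{2N^2}\sum_ib_i\big(x_{T_i}-\tfrac12\big)+\frac1N\sum_T\pi_T(x_T). \tag{15}$$

Here, $\pi_{T_i}(v):=g(v)-\frac\alpha2v$, and $\pi_T(v):=g(v)-\bar q_Tv$ for the other cells. For $v\in\mathbb Z$ we have $\pi_{T_i}(v)=\frac\alpha2v(v-1)$, while $\pi_T(v)\ge\frac\alpha{9N}|v|$ on the other cells.

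For $x=x^\sigma$ the last sum in (15) vanishes, which proves the identity in the first claim. Any other feasible control has a cell that contributes at least $8\alpha/9$ to $8N^2(\phi(x)-\phi_0)$. The selected cells with values in $\{0,1\}$ contribute at least $-2|b|_1$ in total, and no other contribution is negative. This proves the first claim.

Now let $x$ be $\gamma$-stationary, and put $d:=x-\bar x$. Since $q_T(x)-\bar q_T=-\langle\Gamma_T,S_hd\rangle$, we have

$$\sum_T(q_T(x)-\bar q_T)d_T=-N\|S_hd\|^2\le0.$$

By (3) and (14), a cell $T_i$ with $x_{T_i}\in\{0,1\}$ contributes at least $-(t+|b_i|)/(4N)$ to this sum. Any other cell with $d_T\ne0$ contributes at least $\frac\alpha{9N}-\frac t{2N}$. For $c_0<\alpha/9$, no cell of the second kind can exist. Hence $x=x^\sigma$ for some $\sigma$.

For these controls,

$$q_{T_i}(x^\sigma)=\frac\alpha2-\frac{u_i^h(\sigma)+b_i}{2N}.$$

So (13) is one of the two inequalities that (3) imposes on $T_i$. Conversely, summing (13) over $i$ gives

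$$E^h(\sigma)\le nt+|b|_1\le2c_0. \tag{16}$$

Then $|q_T(x^\sigma)-\bar q_T|\le\kappa\sqrt{2c_0}/(2N)\le\alpha/(9N)$ for all $T$. The remaining inequalities in (3) now follow from (14). □

We will apply Lemma 3 to ring systems, with $\delta=a/10$. It suffices to treat $\epsilon$ with $1/\epsilon\in\mathbb N$, and we use the mesh with

$$h:=L^{-500/\epsilon}. \tag{17}$$

Then $N$ is polynomial in $L$. Both $N^{-\epsilon}$ and the error in (12) are $o(\mu_2)$. The cells $T_i$ and all irrational constants below are only needed up to $O(\log L)$ digits.

The sets $Z$ will come from grid drawings. By [16], a planar graph of maximal degree at most four can be drawn in polynomial time in a grid of polynomial size. In this drawing, vertices are points of $\mathbb Z^2$ and edges are internally disjoint lattice paths.

### 3.1 The optimal value for integer-valued controls

**Theorem 1** *Let Assumption 1 be satisfied with $M\ge C_0\alpha$. Let $g$ be given by (2), and let $\epsilon>0$. Then it is NP-hard to compute $\min\phi$ up to the absolute error $N^{-2-\epsilon}$.*

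**Proof** Let $\mathcal G$ be a planar graph of maximal degree at most three. Computing the largest size $\operatorname{ind}(\mathcal G)$ of an independent set is NP-hard [7]. We will recover this number from $\min\phi$.

Take a grid drawing of $\mathcal G$. After refining the grid and inserting small detours, we can assume that every edge has a bend. Let the drawing be contained in $\{|z|\le L_0\}$, where $L_0$ is a sufficiently large integer. We magnify the drawing by the factor $\Lambda:=2L_0$ and set $L:=\Lambda L_0$. From each edge we delete one bend point. Let $Z$ be the set of the remaining lattice points of the drawing.

With respect to lattice neighbors, $Z$ has one connected component $Z_v$ for each vertex $v$. We identify $v$ with its lattice point.

Two points of $Z$ at distance less than $\Lambda$ are joined within the drawing by a unique straight or L-shaped path. If this path contains no deleted point, then both points belong to the same $Z_v$, and we speak of an inner pair. Otherwise, the corner of the path is the deleted point of an edge $vw$. Then one point lies in $Z_v$ and the other in $Z_w$, and we speak of a contact pair of this edge.

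Substitute $s_z=(-1)^{z_1+z_2}\xi_z$, and set $\tilde K(z):=(-1)^{z_1+z_2}K_{2k}(z)$. This kernel is rational on $\mathbb Z^2\setminus\{0\}$ and invariant under the symmetries of the square. It equals $-1$ for $|z|=1$ and $2^{1-k}$ for $|z|=\sqrt2$. The sum of $\tilde K$ over the contact pairs of an edge is therefore the same for all edges, namely

$$J:=\sum_{z_1,z_2\ge1,\ |z|<\Lambda}\tilde K(z).$$

By (5), we have $2^{-k}\le2^{1-k}-2^{-k}\eta\le J\le\eta$. Define

$$W(\xi):=\sum_{\{z,z'\}:\ |z-z'|<\Lambda}\tilde K(z-z')\xi_z\xi_{z'}+J\sum_v(\deg v-1)\xi_v.$$

We claim that minimizers of $W$ are constant on each $Z_v$. Suppose that $\xi$ changes sign across $B\ge1$ unit segments of $Z_v$. Replace $\xi$ by the constant $\xi_v$ on $Z_v$. The $B$ segments lower $W$ by $2B$.

The term of any other inner pair can change only if its path contains one of these segments. For a given segment and a given difference vector $z$, there are at most $2|z|^2$ such pairs. Indeed, the path has at most two possible shapes and consists of at most $|z|^2$ unit segments. So the inner pairs raise $W$ by at most $4B\sum_{|z|>1}|z|^{4-2k}\le4B\eta$. The contact pairs of the edges at $v$ raise it by at most $6\eta$. Thus $W$ decreases, which proves the claim.

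Now let $\xi$ be constant on each $Z_v$. Put $U:=\{v:\xi_v=1\}$, and let $e(U)$ be the number of edges with both ends in $U$. Then

$$W(\xi)-W(-1)=J\,(4e(U)-2|U|).$$

Removing from $U$ an endpoint of an edge inside $U$ lowers this value. Consequently,

$$\min W=W(-1)-2J\operatorname{ind}(\mathcal G). \tag{18}$$

We apply Lemma 3 to the ring system of $Z$ on the mesh (17). For each vertex $v$, let $b_{v,0}$ be a rational number within $\mu_2L^{-3}$ of $\mu_2J(\deg v-1)$. All other entries of $b$ are zero. Since $\Lambda$ is even, alternating vectors satisfy $\sigma_{v,0}=\xi_v$. The pairs omitted in $W$ contribute at most $|Z|\Lambda^{-k}\eta=o(1)$ to the sum in (9). Hence (9) and (12) give

$$8N^2(\phi(x^\sigma)-\phi_0)=nt_0a^2+2\mu_2(W(\xi)+o(1)) \tag{19}$$

for alternating $\sigma$.

Since $W=O(L^2)$, the right-hand side equals $nt_0a^2+o(a^2)$ and tends to zero. By Lemma 3, a minimizer of $\phi$ has the form $x^\sigma$. By Lemma 1, (12), and $|b|_1=o(a^2)$, its sign vector is alternating. Let $x^-$ be the control corresponding to $\xi\equiv-1$. From (18) and (19) we obtain

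$$\phi(x^-)-\min\phi=\frac{\mu_2J}{2N^2}\big(\operatorname{ind}(\mathcal G)+o(1)\big). \tag{20}$$

The number $\phi(x^-)$ can be computed exactly in polynomial time, and $N^{-2-\epsilon}=o(\mu_2JN^{-2})$. Thus an approximation of $\min\phi$ within $N^{-2-\epsilon}$ determines the integer $\operatorname{ind}(\mathcal G)$. □

The map $y_d\mapsto\sqrt{2\min\phi}$ is Lipschitz continuous with constant one. Hence the nodal values of $y_d$ in this proof can be rounded to $O(\log N)$ digits. The hardness is not caused by long numbers in the data.

### 3.2 Existence of $\gamma$-stationary points

Here, we use the fields (8) instead of the energy (9). All points of a ring experience the same self-interaction $t_0a^2$, so a single step-size can be tuned to all of them at once.

**Theorem 2** *Let Assumption 1 be satisfied with $M\ge C_0\alpha$. Let $g$ be given by (2), and let $\epsilon>0$. Then the following problem is NP-complete: Given an instance and a rational $\gamma\in(0,N^{1+\epsilon}]$, decide whether a $\gamma$-stationary point exists.*

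**Proof** If $x$ satisfies (3), then

$$\alpha\|x\|^2\le\langle y_d-S_hx,S_hx\rangle+\tfrac12(\alpha+\gamma^{-1})\|x\|\le\tfrac14M^2+\tfrac12(\alpha+\gamma^{-1})\|x\|.$$

So stationary points have polynomial length. Since (3) can be checked exactly, the problem belongs to NP.

For hardness we use cubic planar monotone 1-in-3 SAT, which is NP-complete [13]. There, each clause consists of three unnegated variables, each variable occurs three times, and the incidence graph is planar. The question is whether some assignment makes exactly one variable in each clause true.

Take a grid drawing of the incidence graph and magnify it by the factor two. Let $Z$ be the set of its lattice points, and let $L\ge\max_{z\in Z}|z|$ be sufficiently large. Two points of $Z$ are lattice neighbors only if they are consecutive on an edge. For $s\in\{\pm1\}^Z$, let $\Sigma_z(s)$ be the sum of $s$ over the neighbors of $z$ in $Z$. Consider the system

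$$\Sigma_z(s)=m_z(s_z)\quad\text{for all }z\in Z, \tag{21}$$

with the following right-hand sides:

- If $z$ represents a clause, then $m_z(1):=-1$ and $m_z(-1):=5$.
- Otherwise, $m_z(\pm1):=c_z\pm d_z$. Here, $c_z$ is the number of neighbors of $z$ that represent clauses, and $d_z$ is the number of its other neighbors.

Since $|\Sigma_z|\le4$, system (21) forces $s_z=1$ at all clause points. The equations at the other points then say that $s$ is constant on each variable point together with the interiors of its three edges. The equation at a clause point says that exactly one of its variables has the value $1$. Hence (21) is solvable if and only if the formula has an assignment of the required kind.

Define the integers

$$\nu_{z,0}:=10-m_z(1),\quad\nu_{z,1}:=-10-m_z(1),\quad\nu_{z,2}:=-10-m_z(-1),\quad\nu_{z,3}:=10-m_z(-1),$$

and $\nu_{z,j}:=0$ for $j\ge4$. Then (21) is equivalent to

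$$(-1)^js_z\big(\Sigma_z(s)+\nu_{z,j}\big)\le10\quad\text{for all }z,j. \tag{22}$$

Indeed, for $s_z=1$ the inequalities with $j=0,1$ say $\Sigma_z=m_z(1)$. For $s_z=-1$ those with $j=2,3$ say $\Sigma_z=m_z(-1)$. All other inequalities hold because $|\Sigma_z|\le4$ and $|m_z|\le5$.

Choose rational numbers $t$ and $b_{z,j}$ with

$$\big|t-t_0a^2-\tfrac{21}2\mu_1\big|\le\frac{\mu_1}{10},\qquad|b_{z,j}-\mu_1\nu_{z,j}|\le\frac{\mu_1}{10},$$

and set $\gamma:=N/t$. We have $nt+|b|_1=nt_0a^2+o(a^2)=o(1)$. So Lemma 3 applies to the ring system of $Z$ on the mesh (17). Moreover, $\gamma=O(L^{14})N\le N^{1+\epsilon}$ for large $L$.

By (16), (12), and Lemma 1, every solution of (13) is alternating. Let $\sigma$ be alternating. Since $K_k(z)=1$ for $z\in\mathbb Z^2$ with $|z|=1$, formulas (5), (8), and (12) yield

$$\left|\frac{\sigma_{z,j}(u^h_{z,j}(\sigma)+b_{z,j})-t}{\mu_1}-\Big((-1)^js_z(\Sigma_z(s)+\nu_{z,j})-\frac{21}2\Big)\right|\le\eta+\frac15+o(1)<\frac12.$$

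The left-hand side of (22) is an integer, so (13) is equivalent to (22). Therefore a $\gamma$-stationary point exists if and only if (21) is solvable. □

### 3.3 $L^p$-cost, $p\in[0,1)$

The two sparsity promoting costs of [8] are given by

$$g(v):=\frac\alpha2v^2+|v|^p, \tag{23}$$

where $|v|^0$ is read as $0$ for $v=0$ and as $1$ otherwise. The controls are now real-valued.

**Theorem 3** *Let $g$ be given by (23) with rational $p\in[0,1)$. Let Assumption 1 be satisfied with $M$ sufficiently large, depending on $\alpha$ and $p$. Then, for every $\epsilon>0$, it is NP-hard to compute $\min\phi$ up to the absolute error $N^{-2-\epsilon}$.*

**Proof** We measure controls and desired states in units of $x_0:=(2(1-p)/\alpha)^{1/(2-p)}$ and divide $\phi$ by $x_0^2$. This replaces $g$ by

$$\tilde g(v)=\frac\alpha2\Big(v^2+\frac{|v|^p}{1-p}\Big)=:\frac{\tilde\alpha}2|v|+r(v),\qquad\tilde\alpha:=\frac{2-p}{1-p}\,\alpha.$$

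On $(0,\infty)$, the function $r(v)/v$ has a positive second derivative and attains its minimum $0$ at $v=1$. It tends to infinity as $v\searrow0$, and $r$ grows quadratically. Hence $r(v)\ge c\min(|v|,(|v|-1)^2)$ with some $c>0$.

Take the instance from the proof of Theorem 1 for the rational parameter $\tilde\alpha$. Identity (15) remains valid with $\tilde g$ and $\tilde\alpha$, and the values $\phi(x^\sigma)$ are unchanged. Let $x$ be a real-valued control with

$$\phi(x)\le\min_\sigma\phi(x^\sigma)=\phi_0+o(N^{-2}).$$

Choose $\sigma$ such that $x^\sigma$ is closest to $x$, and put $d_T:=|x_T-x_T^\sigma|$. After decreasing $c$, we have

$$\pi_{T_i}(x_{T_i})\ge c\min(d_{T_i},d_{T_i}^2),\qquad\pi_T(x_T)\ge r(x_T)+\frac{\tilde\alpha}{9N}d_T\quad\text{for all other }T.$$

In particular, $|x_{T_i}-\frac12|\le\frac32+\pi_{T_i}(x_{T_i})/c$. Since $|b|_1=o(1)$, identity (15) implies $\sum_T\pi_T(x_T)=o(N^{-1})$.

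On the cells that are not selected, this gives $d_T=o(1)$ and then $\pi_T(x_T)\ge cd_T$. On the selected cells it gives $d_{T_i}\le CN^{-1/2}$. Altogether, $\sum_Td_T\le CnN^{-1/2}$. We now use

$$\|S_h(x-x^\sigma)\|\le\frac\kappa N\sum_Td_T,\qquad\|S_h(x^\sigma-\bar x)\|\le\frac{\kappa n}{2N},$$

and $\pi_T\ge0$ in (15). The result is $N^2(\phi(x)-\phi(x^\sigma))\ge-Cn^2N^{-1/2}$. Since $n^2N^{-1/2}=o(\mu_2)$, formula (20) holds for the rescaled problem.

In the original units, the desired state is $x_0y_d$. Replacing it by a rational approximation within $N^{-3}$ changes the optimal value by $O(N^{-3})=o(\mu_2N^{-2})$. We conclude as in the proof of Theorem 1. □

## 4 A polynomial-time method

We now show that the exponents in Theorems 1 and 2 cannot be lowered, unless P = NP. The tools for this are standard. We solve the multi-bang relaxation [6] and round its solution, as in combinatorial integral approximation [9]. The rounding preserves local moments by the linear algebra argument of Beck and Fiala [2].

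**Theorem 4** *Let Assumption 1 be satisfied, and let $g$ be given by (2). Then one can compute in polynomial time an integer-valued control $x$ that is $\gamma$-stationary for all $\gamma\le N/(2\kappa^2)$ and satisfies*

$$\phi(x)\le\min\phi+CN^{-2}\log^2N$$

*with an absolute constant $C$.*

**Proof** Let $\hat\phi$ be the functional (1) with $g$ replaced by the piecewise linear interpolant of $\frac\alpha2v^2$ at the integers. A minimizer $\hat x$ of $\hat\phi$ satisfies $\|y_d-S_h\hat x\|\le M$. Its optimality condition then gives $|\hat x_T|\le\kappa M/\alpha+1$. So $\hat x$ solves a convex quadratic program of polynomial size, and it can be computed exactly in polynomial time [10].

If $\hat x_T\notin\mathbb Z$, then $q_T(\hat x)$ equals the slope of the interpolant at $\hat x_T$. Hence every $x$ with $x_T\in\{\lfloor\hat x_T\rfloor,\lceil\hat x_T\rceil\}$ for all $T$ satisfies

$$\phi(x)=\hat\phi(\hat x)+\tfrac12\|S_h(x-\hat x)\|^2\le\min\phi+\tfrac12\|S_h(x-\hat x)\|^2. \tag{24}$$

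For $l=0,1,\dots,\lceil\log_2h^{-1}\rceil$, we process the squares $Q$ of the grid $2^lh\mathbb Z^2$ that meet $\Omega$. As long as $Q$ contains four cells with non-integer values, we choose a non-zero function on these cells that is orthogonal to all affine functions. We move the control in this direction until one of the four values becomes an integer. There are at most $N$ moves in total. Their directions can be chosen with integer entries of size $O(N)$, so all numbers keep polynomial length. In the end at most three non-integer values remain, and we round them up or down. Call the result $x$.

After a square has been processed, it contains at most three non-integer values. So it contained at most twelve before. The total change $v_Q$ made while processing $Q$ thus satisfies $\|v_Q\|_{L^1(\Omega)}\le12/N$ and is orthogonal to affine functions.

Let $\|w\|\le1$, and extend $\psi:=Sw$ boundedly to $H^2(\mathbb R^2)$. The Bramble–Hilbert lemma gives

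$$|\langle v_Q,\psi\rangle|\le CN^{-1}|Q|^{1/2}|\psi|_{H^2(Q)}.$$

By the Cauchy–Schwarz inequality, the squares of one level contribute at most $C/N$ to $\langle x-\hat x,\psi\rangle$. The final rounding contributes at most $C/N$ as well. Therefore $\|S(x-\hat x)\|\le CN^{-1}\log N$. By (11), the same bound holds for $S_h$. Now (24) gives the asserted accuracy.

Finally, suppose that (3) fails on a cell $T$ for $\gamma=N/(2\kappa^2)$. Add the sign of $q_T(x)-\alpha x_T$ to $x_T$. This changes $\phi$ by

$$\frac1N\Big(\frac\alpha2-|q_T(x)-\alpha x_T|\Big)+\frac{\|\Gamma_T\|^2}{2N^2}<-\frac1{2\gamma N}+\frac{\kappa^2}{2N^2}=-\frac{\kappa^2}{2N^2}.$$

After $O(\log^2N)$ such steps, (3) holds on all cells. □

We end with three remarks on the scope of these results.

**Remark 1** The order $\gamma\sim N$ is also the limit for the guaranteed existence of stationary points. To see this, apply Lemma 3 with $n=1$, $\omega_1=\omega_*$, $b=0$, and a fixed positive $t<\min(c_0,G(\omega_*,\omega_*))$. On all fine meshes, (13) has no solution. Hence there is no $(N/t)$-stationary point.

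**Remark 2** The reductions work on every mesh with $h\le L^{-500}$. They require the accuracy $N^{-2}L^{-243}$ and a step-size $\gamma\le NL^{15}$. We may therefore take $\log N$ to be a small power of $L$. Suppose that 3-SAT formulas of length $m$ cannot be decided in time $\exp(O(\sqrt m))$. Then there is $A>0$ such that no polynomial-time method reaches the accuracy $N^{-2}(\log N)^{-A}$, and none decides the solvability of (3) for all $\gamma\le N(\log N)^A$. Under this hypothesis, Theorem 4 is sharp up to powers of $\log N$.

**Remark 3** Theorems 1–3 are asymptotic worst-case statements, and the polynomials in the reductions have very high degree. They do not say that a particular instance of [8] is hard. They also do not cover uniformly smooth desired states or the solvability of (3) for $\gamma=\infty$. Still, the scale $N^{-2}$ is visible in computations: the final residual $4.11\cdot10^{-13}$ reported in [17] for $N=2\cdot10^6$ is about $1.6\,N^{-2}$.
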